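# The Size of the Domain of the Proximal Subdifferential in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

The proximal error bound criterion for a conic inequality has to be tested only where the proximal subdifferential of the constraint map is nonempty. We determine the typical size of this set in finite dimensions. For $0<s<2$ and a prevalent $C^s$ map from a ball of $\mathbb R^n$ to $\mathbb R^m$, it has Hausdorff and packing dimension $n\max\{s-1,0\}$, simultaneously for all closed convex ordering cones other than $\mathbb R^m$. Adding a Gaussian field of order $s<1$ to a lower semicontinuous scalar function almost surely leaves only countably many points with a proximal subgradient. For the scalar fractional Gaussian potential of order $1+\alpha$, $0<\alpha<1$, we find the exact Hausdorff gauge, $r^{n\alpha}(\log\log(1/r))^{n/2}$. This sharpens the theorem of Sinai and Molchan on regular Lagrangian points of the Burgers equation and extends it to every dimension.

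## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed convex cone, let $\Phi:\mathbb R^n\to\mathbb R^m$ be continuous, and consider the conic inequality
$$\Phi(x)\le_K b. \tag{CIE}$$
Following Ioffe [2] and Zheng and Ng [3], Zhu, He, and Lin [1, Theorem 6] proved, even in Hilbert spaces, that (CIE) has a local error bound at a solution $a$ if $d(0,\partial_K^P\Phi(x))$ is bounded away from zero over the nonsolutions $x$ near $a$. Here $\partial^P_K\Phi$ is the proximal subdifferential with respect to $K$ (see Section 2). The hypothesis is void outside
$$\operatorname{dom}\partial_K^P\Phi:=\{x:\partial_K^P\Phi(x)\ne\emptyset\}.$$
The advantage claimed in [1, Remark 8(2)] over the Fréchet criterion of [3] is that this set can be small. The evidence is a $C^1$ function on the line, due to Clarke, Ledyaev, and Wolenski [4], for which it has measure zero. Benoist [5] constructed Lipschitz functions on the line for which it is countable. These examples leave open how small the set is for maps of a given smoothness, and whether smallness is the rule or the exception.

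The scalar question also arises in fluid mechanics. For $t>0$ put
$$R_t(f):=\Big\{x:\ \exists p\ \ \forall u\in\mathbb R^n,\ \ f(u)\ge f(x)+p\cdot(u-x)-\frac{|u-x|^2}{2t}\Big\}. \tag{1}$$
This is the set of regular Lagrangian points at time $t$ for the inviscid Burgers equation with initial velocity $\nabla f$. For $n=1$ and $f'$ a fractional Brownian motion of index $\alpha$, She, Aurell, and Frisch [6] conjectured that its dimension is $\alpha$. Sinai [7] proved the case $\alpha=1/2$, Handa [8] the lower bound, and Molchan [9] the full conjecture. In the Brownian case, Bertoin [10] described the set through a subordinator, which also determines its exact gauge. For $n\ge2$ this is the adhesion model of cosmology, studied numerically by Vergassola et al. [11]. To our knowledge, the dimension has not been determined for $n\ge2$, nor the exact gauge for $\alpha\ne1/2$.

We prove three results, for every $n$.

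* For $0<s<2$ and a prevalent $\Phi$ of class $C^s$, the set $\operatorname{dom}\partial_K^P\Phi$ has dimension $n(s-1)_+$ for all $K\neq\mathbb R^m$ at once (Theorem 5 and Corollary 6). This is the least value possible in the class.
* If $g$ is any proper lower semicontinuous function and $X$ is a Gaussian field of order $s<1$, then $\operatorname{dom}\partial_P(g+X)$ is almost surely countable (Theorem 7). For Brownian motion with a parabolic drift on the line, the underlying discreteness follows from Groeneboom [12].
* For the fractional potential $X$ of order $1+\alpha$, the Hausdorff measure of $R_t(X)$ with gauge $r^{n\alpha}(\log\log(1/r))^{n/2}$ is almost surely nonzero and locally finite. It is comparable to the Monge–Ampère measure of a convex envelope (Theorem 9).

The common idea is that adding a small cone turns a point of contact into a minimizer that stays in place for a whole ball of slopes. A volume count limits the number of such minimizers, and the Cameron–Martin formula bounds the cost of the cone. Slopes of convex envelopes and Cameron–Martin shifts were used on the line in [9]. The exact gauge requires two further devices: a self-improving inequality between scales, and a family of disjoint translates of one event.

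## 2. Preliminaries

Balls $B(z,r)$ are closed, $\mathcal L^n$ is Lebesgue measure, and $c,C$ are positive constants that may change from line to line. The class $C^a$ consists of the locally $a$-Hölder maps if $0<a<1$, the continuously differentiable maps if $a=1$, and the maps with locally $(a-1)$-Hölder derivative if $1<a<2$.

Put $Z_\delta:=(\delta/\sqrt n)\mathbb Z^n$. The balls $B(z,\delta)$, $z\in Z_\delta$, cover $\mathbb R^n$, and $N_\delta(E)$ denotes the number of them that meet $E$. We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and $\mathcal H^\varphi$ for Hausdorff measure with gauge $\varphi$. A countable union of sets of upper box dimension at most $d$ satisfies $\dim_H\le\dim_P\le d$.

A vector $v$ is a proximal normal to a set $A$ at $w_0\in A$ if, for some $\sigma$, one has $\langle v,w-w_0\rangle\le\sigma|w-w_0|^2$ for all $w\in A$. It is equivalent to require this only near $w_0$. Let $K^+$ be the dual cone of $K$. As in [1], $p\in\partial_K^P\Phi(x)$ means that, for some unit vector $y\in K^+$, the pair $(p,-y)$ is a proximal normal to $\{(u,v):v-\Phi(u)\in K\}$ at $(x,\Phi(x))$. For $m=1$ and $K=\mathbb R_+$ this is the usual proximal subdifferential $\partial_P$.

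The lower bound in the next lemma is the standard sliding paraboloid argument.

**Lemma 1.** *Let $\Phi$ be continuous and $K\ne\mathbb R^m$. Then $\operatorname{dom}\partial_K^P\Phi$ is dense and is unchanged when an affine map is added to $\Phi$. If $\Phi\in C^a$ with $1<a<2$, then $\dim_H(U\cap\operatorname{dom}\partial_K^P\Phi)\ge n(a-1)$ for every nonempty open set $U$.*

*Proof.* Adding an affine map with linear part $L$ shears the epigraph and replaces a normal $(p,-y)$ by $(p+L^Ty,-y)$.

Fix a unit vector $y\in K^+$ and put $f=\langle y,\Phi\rangle$. The definitions give $\partial_Pf(x)\subset\partial_K^P\Phi(x)$. Take $B(z,r)\subset U$. For large $\sigma$ and all $|q|\le1$, the function $f(u)+\sigma|u-z|^2-q\cdot u$ attains its minimum over $B(z,r)$ at an interior point, which lies in $\operatorname{dom}\partial_Pf$. This proves density. If $\Phi\in C^a$, the $(a-1)$-Hölder map $\nabla f+2\sigma(\cdot-z)$ therefore sends $B(z,r)\cap\operatorname{dom}\partial_Pf$ onto a set containing $B(0,1)$. The dimension bound follows. $\square$

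Let $X$ be a centered continuous Gaussian field on $\mathbb R^n$, with law $\gamma$ and Cameron–Martin space $(H,\|\cdot\|)$. Each $h\in H$ has the form $h(u)=\mathbb E[I(h)X(u)]$, where $I$ is a linear isometry of $H$ onto the closed span in $L^2$ of the values of $X$. The Cameron–Martin formula [13] states that, for Borel sets $A$ of paths,
$$\gamma(A+h)=\mathbb E\big[1_A(X)\,e^{-I(h)-\|h\|^2/2}\big]. \tag{2}$$

**Lemma 2.** *For $h\in H$ and $M\in\mathbb R$,*
$$\mathbb P(X\in A,\ I(h)\le M)\le e^{M+\|h\|^2/2}\gamma(A+h), \tag{3}$$
$$\gamma(A)^2\le e^{\|h\|^2}\gamma(A+h)\gamma(A-h). \tag{4}$$
*If $\gamma(A)>0$ and $h_1,\dots,h_J\in H$ have norms at most $M$ and average $\bar h$, then*
$$\sum_{j=1}^J\gamma(A+h_j)\ge J\gamma(A)\exp\Big(-\frac{M^2}2-\|\bar h\|\sqrt{2\log(1/\gamma(A))}\Big). \tag{5}$$

*Proof.* Inequality (3) is immediate from (2), and (4) follows from (2) and the Cauchy–Schwarz inequality. Put $w=\mathbb E[I(\bar h)\mid X\in A]$. By (2) and Jensen's inequality, the sum in (5) is at least $J\gamma(A)e^{-M^2/2-w}$. Jensen's inequality also gives $e^{\tau w}\le e^{\tau^2\|\bar h\|^2/2}/\gamma(A)$ for every $\tau>0$. Optimizing in $\tau$ proves (5). $\square$

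We say that $X$ has **order** $s\in(0,2)$ if

* its paths almost surely belong to $C^a$ for every $a<s$, and
* the Sobolev space $W^{b+n/2,2}(\mathbb R^n)$ embeds continuously in $H$ for every $b>s$.

Our examples are the following, where $W$ is Hermitian white noise:
$$X(x)=\int e^{ix\cdot\xi}(1+|\xi|)^{-s-n/2}\log^{-2}(e+|\xi|)\,W(d\xi),\qquad 0<s<2, \tag{6}$$
$$X(x)=\int (e^{ix\cdot\xi}-1)|\xi|^{-s-n/2}\,W(d\xi),\qquad 0<s<1, \tag{7}$$
$$X(x)=\int (e^{ix\cdot\xi}-1-ix\cdot\xi)|\xi|^{-s-n/2}\,W(d\xi),\qquad 1<s<2. \tag{8}$$
Field (7) is the fractional Brownian field. We call (8) the *fractional potential*; for $n=1$ it is a multiple of integrated fractional Brownian motion.

Let $\rho$ be the square of the spectral weight in (6), (7), or (8), and let $h\in C_c^\infty$. By Fourier inversion, the function $h$, $h-h(0)$, or $h-h(0)-\nabla h(0)\cdot x$, respectively, belongs to $H$, with squared norm at most
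$$C\int|\hat h(\xi)|^2\rho(\xi)^{-1}d\xi. \tag{9}$$
Together with Kolmogorov's criterion, this shows that (6) has order $s$. So do (7) and (8) after adding an independent nondegenerate Gaussian constant or affine function, respectively. This addition changes neither the domains studied here nor the sets (1).

The logarithm in (6) puts its paths in $C^s$ itself. Indeed, for $k=\lfloor s\rfloor$, increments of $D^kX$ over a small distance $d$ have variance $O(d^{2(s-k)}\log^{-3}(1/d))$. Dudley's theorem [14] then gives $D^kX$ the modulus of continuity $o(d^{s-k})$ on bounded sets.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(u)=0$ for $|u|\le1$ and $\chi(u)=1$ for $|u|\ge2$. Put $\psi_a(u)=|u|^a(\chi(u)-\chi(u/2))$, a function in $C_c^\infty(\mathbb R^n\setminus\{0\})$. Then
$$\sum_{k=0}^{N-1}(2^kr)^a\psi_a\Big(\frac u{2^kr}\Big)=|u|^a\Big(\chi\Big(\frac ur\Big)-\chi\Big(\frac u{2^Nr}\Big)\Big). \tag{10}$$
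For bounded $r$, scaling gives
$$\|r^a\psi_a((\cdot-z)/r)\|_{W^{b+n/2,2}}\le Cr^{a-b}. \tag{11}$$

**Lemma 3.** *Let $f$ be proper and lower semicontinuous on a compact set $Q$, and let $R\ge1$ and $0<\varrho\le1$. Call $z\in Z_\delta$ $\varrho$-stable for $f$ if there is $p\in B(0,R)$ such that, for every $q\in B(p,\varrho)$, all minimizers of $f(u)-q\cdot u$ on $Q$ lie in $B(z,3\delta)$. At most $C_n(R/\varrho)^n$ points are $\varrho$-stable.*

*Proof.* Choose one ball $B(p,\varrho)\subset B(0,2R)$ for each stable point. Every $q$ has a minimizer, and that minimizer lies in a number of balls $B(z,3\delta)$ bounded in terms of $n$. Hence the chosen balls have bounded overlap. Compare volumes. $\square$

## 3. Main Results

The closest earlier result is the following theorem of Molchan [9].

**Theorem I.** *Let $n=1$, $0<\alpha<1$, and $t>0$, and let $X$ be the field (8) with $s=1+\alpha$. Then $\dim_HR_t(X)=\alpha$ almost surely.*

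For vector-valued maps we must treat uncountably many scalarizations at once. We therefore begin by counting points of approximate contact.

**Proposition 4.** *Let $X$ have order $s$, and fix $R\ge1$, $0<\varepsilon<s$, and $a\in(s-\varepsilon,s)$. Let $Q$ be compact with diameter at most $1/2$, let $g$ be proper and lower semicontinuous on $Q$, and put $f=g+X$ and $\eta=\delta^{3\varepsilon}$. Let $D$ be the set of $x\in Q$ with $f(x)<\infty$ for which some $p\in B(0,R)$ satisfies*
$$f(u)\ge f(x)+p\cdot(u-x)-R\eta|u-x|^a\qquad\forall u\in Q. \tag{12}$$
*Then, for small $\delta$ and uniformly in $Q$ and $g$,*
$$\mathbb EN_\delta(D)\le C\delta^{-n(s-1)_+-3n\varepsilon}.$$

*Proof.* For $z\in Z_\delta$, let $A_z$ be the set of paths for which $D$ meets $B(z,\delta)$. It is closed, by compactness and lower semicontinuity. It is empty for all but $C\delta^{-n}$ values of $z$.

Let $w$ be the function (10) with $r=\delta$ and $1\le2^N\delta<2$. Thus $w=0$ on $B(0,\delta)$, and $w(u)=|u|^a$ for $2\delta\le|u|\le1$. Put
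$$h_z=(4R+3)\eta\, w(\cdot-z),\qquad\varrho=\eta\delta^{(s-1)_+}.$$
By (11) with $b=s+\varepsilon$, we have $\|h_z\|\le C\eta\delta^{a-b}\le C\delta^\varepsilon$.

Suppose that (12) holds at $x\in B(z,\delta)$. Let $|q-p|\le\varrho$, and let $u\in Q$ satisfy $|u-z|\ge2\delta$. Then $|u-x|\le2|u-z|$ and $|u-z|^{a-1}\ge\delta^{(s-1)_+}$. Hence
$$(f+h_z)(u)-(f+h_z)(x)-q\cdot(u-x)\ge3\eta|u-z|^a-2\varrho|u-z|>0.$$
So $z$ is $\varrho$-stable for $g+\omega$ whenever the path $\omega$ belongs to $A_z+h_z$. Lemma 3 gives
$$\sum_z\gamma(A_z+h_z)\le C\varrho^{-n}.$$
By (3) and the Gaussian tail bound,
$$\gamma(A_z)\le e^2\gamma(A_z+h_z)+\mathbb P(I(h_z)>1)\le e^2\gamma(A_z+h_z)+e^{-c\delta^{-2\varepsilon}}.$$
Summing over the relevant $z$ proves the proposition. $\square$

**Theorem 5.** *Let $X=(X_1,\dots,X_m)$ consist of independent copies of a Gaussian field of order $s\in(0,2)$.*

*(i) Let $g\in C^s(\mathbb R^n;\mathbb R^m)$ and $\Phi=g+X$. Almost surely, for every closed convex cone $K\ne\mathbb R^m$ and every nonempty open set $U$,*
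$$\dim_H(U\cap\operatorname{dom}\partial_K^P\Phi)=\dim_P(U\cap\operatorname{dom}\partial_K^P\Phi)=n(s-1)_+. \tag{13}$$

*(ii) If $m=1$ and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, then $\dim_P\operatorname{dom}\partial_P(g+X)\le n(s-1)_+$ almost surely.*

*Proof.* (i) The lower bound follows from Lemma 1 by letting $a\uparrow s$.

For the upper bound, fix a ball $\Omega$ and $R\in\mathbb N$. Let $D_R(\Phi)$ be the set of $x\in\Omega$ for which some unit vector $y$ and some $p\in B(0,R)$ satisfy
$$\langle y,\Phi(u)-\Phi(x)\rangle\ge p\cdot(u-x)-R\big(|u-x|^2+|\Phi(u)-\Phi(x)|^2\big)\quad\forall u\in\Omega. \tag{14}$$
The graph of $\Phi$ lies in its $K$-epigraph, so $\Omega\cap\operatorname{dom}\partial_K^P\Phi\subset\bigcup_RD_R(\Phi)$ for every $K$. It suffices to bound the upper box dimension of $D_R(\Phi)$.

Put $\kappa=\min\{2-s,s/2\}$ and take $0<\varepsilon<\kappa$. Choose $a\in(s-\varepsilon,s)$, with $a>1$ if $s>1$. For $M\in\mathbb N$, we work on the event $E_M=\{\|\Phi\|_{C^a(\Omega)}\le M\}$. On this event,
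$$|u-x|^2+|\Phi(u)-\Phi(x)|^2\le C|u-x|^{a+\kappa}\qquad(u,x\in\Omega).$$

With $\eta=\delta^{3\varepsilon}$, cover $\Omega$ by at most $C\eta^{-n/\kappa}$ compact subsets $Q$ of diameter at most $\eta^{1/\kappa}$. Choose an $\eta$-net of the unit sphere of $\mathbb R^m$ with at most $C\eta^{-m}$ elements.

Let $x\in Q$ satisfy (14), and take $y_0$ in the net with $|y_0-y|\le\eta$. Put $p'=p$ if $a<1$, and $p'=p+\nabla\langle y_0-y,\Phi\rangle(x)$ if $a>1$. Then $f=\langle y_0,\Phi\rangle$ satisfies
$$f(u)\ge f(x)+p'\cdot(u-x)-C\eta|u-x|^a\qquad\forall u\in Q,$$
with $|p'|\le C$. The field $\langle y_0,X\rangle$ has the law of $X_1$. Applying Proposition 4 to each pair $(Q,y_0)$, we obtain
$$\mathbb E\big[N_\delta(D_R(\Phi))1_{E_M}\big]\le C\delta^{-n(s-1)_+-3\varepsilon(n+m+n/\kappa)}.$$
Markov's inequality and the Borel–Cantelli lemma along $\delta=2^{-j}$ now bound the upper box dimension by $n(s-1)_++3\varepsilon(n+m+n/\kappa)$, almost surely on $E_M$. Let $M\to\infty$ and then $\varepsilon\to0$.

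(ii) Put $f=g+X$. Its domain of proximal subdifferentiability is the union over $R\in\mathbb N$ of the sets of $x\in B(0,R)\cap\operatorname{dom}f$ such that, for some $|p|\le R$,
$$f(u)\ge f(x)+p\cdot(u-x)-R|u-x|^2\qquad\forall u\in B(x,1/R).$$
For small $\delta$ this implies (12) on each set $Q\ni x$ of the above cover of $B(0,R)$. Conclude as in (i). $\square$

A subset of a Banach space is *prevalent* [15] if it contains a Borel set all of whose translates have full measure for one compactly supported Borel probability measure.

**Corollary 6.** *Let $\Omega\subset\mathbb R^n$ be a ball and $0<s<2$. A prevalent $\Phi\in C^s(\Omega;\mathbb R^m)$ satisfies (13) for every closed convex cone $K\ne\mathbb R^m$ and every nonempty open set $U\subset\operatorname{int}\Omega$.*

*Proof.* Let $\mathcal G$ be the set of $\Phi$ for which every $D_R(\Phi)$ has upper box dimension at most $n(s-1)_+$. It is Borel, because $\Phi\mapsto N_\delta(D_R(\Phi))$ is upper semicontinuous. By Lemma 1, its elements satisfy (13).

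Let $X$ consist of $m$ independent copies of (6). Its restriction to $\Omega$ lies almost surely in the closure of the smooth maps in $C^s$. That subspace is separable, so the law of the restriction is a Radon measure. The proof of Theorem 5 gives $\mathbb P(g+X\in\mathcal G)=1$ for every $g\in C^s(\Omega;\mathbb R^m)$. Restrict the law to a compact set of positive measure and normalize. $\square$

For scalar functions and $s<1$, dimension zero can be improved to countability. An error bound comes with it.

**Theorem 7.** *Let $X$ have order $s<1$, let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and put $f=g+X$. Fix a compact set $\Omega$ meeting $\operatorname{dom}g$. The following hold almost surely.*

*(i) For every $R$, only finitely many points minimize one of the functions $f_q(u)=f(u)-q\cdot u$, $|q|\le R$, on $\Omega$.*

*(ii) For almost every $q$, the minimizer $x_q$ is unique and there is $\tau>0$ such that*
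$$|u-x_q|\le\tau\big(f_q(u)-f_q(x_q)\big)\qquad\forall u\in\Omega.$$

*(iii) The set $\operatorname{dom}\partial_Pf$ is countable. If $g$ is finite and continuous, every $R_t(f)$ is locally finite.*

*Proof.* (i) Fix $R\in\mathbb N$, let $D$ be the set in question, and put $d=\operatorname{diam}\Omega+1$. By (10) and (11), the function $h(u)=|u|(1-\chi(u/d))$ belongs to $W^{b+n/2,2}$ for every $b<1$. Put $h_z=h(\cdot-z)$ and choose $s<b<b'<1$. Taking Fourier transforms gives
$$\|h_z\|\le C,\qquad\|h_z-h_{z'}\|\le C|z-z'|^{b'-b}\|h\|_{W^{b'+n/2,2}}.$$
Thus the Gaussian field $z\mapsto I(h_z)$ has a continuous version. Its supremum $S$ over $\Omega+B(0,1)$ is almost surely finite.

Let $\delta\le1$, and suppose that $x\in B(z,\delta)$ minimizes $f_p$ on $\Omega$. For $|q-p|\le1/2$ and $u\in\Omega$,
$$(f_q+h_z)(u)-(f_q+h_z)(x)\ge|u-z|-\delta-\tfrac12(|u-z|+\delta)=\tfrac12(|u-z|-3\delta).$$
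So if $D$ meets $B(z,\delta)$, then $z$ is $\frac12$-stable for $f+h_z$. Lemma 3 and (3) give
$$\mathbb E\big[N_\delta(D)1_{\{S\le M\}}\big]\le Ce^M,$$
with $C$ independent of $\delta$. Since $\#D\le\liminf_jN_{2^{-j}}(D)$, Fatou's lemma proves (i).

(ii) Consider $q$ with $|q|<R$ outside the finitely many hyperplanes on which two points of $D$ give the same value of $f_q$. The minimizer $x_q$ is unique, and it minimizes $f_{q'}$ for all $q'$ in some ball $B(q,1/\tau)$. Taking $q'=q+(u-x_q)/(\tau|u-x_q|)$ gives the estimate.

(iii) Each point of $\operatorname{dom}\partial_Pf$ minimizes $f(u)+k|u|^2-q\cdot u$ on a rational ball, for some $k\in\mathbb N$ and some $q$. Apply (i) to these countably many balls and functions $g+k|\cdot|^2$.

Now let $g$ be finite and continuous, and let $k\ge1/(2t)$ be an integer. Each point of $R_t(f)\cap B(0,r)$ minimizes such a function globally, with $|q|$ at most the oscillation of $f+k|\cdot|^2$ on $B(0,r+1)$. By (i) there are finitely many such points. $\square$

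We turn to the exact measure. From here through the proof of Theorem 9, $X$ is the fractional potential (8), $s=1+\alpha$ with $0<\alpha<1$, and constants depend only on $n$ and $\alpha$ unless indicated. Put
$$\theta=n(1-\alpha),\qquad\varphi(r)=r^{n\alpha}\big(\log\log(1/r)\big)^{n/2}\quad(r\text{ small}).$$
Almost surely, $X$ is $C^1$, $X(0)=0$, and $\nabla X(0)=0$. The fields $a^{-s}X(a\,\cdot)$, $a>0$, and
$$X^z(u)=X(z+u)-X(z)-\nabla X(z)\cdot u$$
have the law of $X$. Self-similarity and the Borel–Cantelli lemma give $X(x)=o(|x|^2)$ at infinity. Consequently $\operatorname{dom}\partial_PX=\bigcup_{k\in\mathbb N}R_{1/k}(X)$.

Write $R_t=R_t(X)$ and $F_t=X+|\cdot|^2/(2t)$, and define
$$\mu_t(E)=\mathcal L^n\big(\nabla F_t(E\cap R_t)\big).$$
For every $q$, the function $F_t(u)-q\cdot u$ has a minimizer. For almost every $q$ it is unique, because the convex conjugate of $F_t$ is differentiable almost everywhere. So $\mu_t$ is the image of $\mathcal L^n$ under the minimizer map, that is, the Monge–Ampère measure of the convex envelope of $F_t$. It is nonzero, locally finite, and carried by the closed set $R_t$.

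Abbreviate $F=F_1$ and $\mu=\mu_1$, and set
$$T_\delta=\{R_1\cap B(0,\delta)\ne\emptyset\},\qquad M_\delta=\delta^{-\alpha}\sup_{B(0,\delta)}|\nabla X|.$$
For $\delta\le1$,
$$\mu(B(0,\delta))\le C(1+M_\delta)^n\delta^{n\alpha}1_{T_\delta}. \tag{15}$$
Replacing $X$ by $X^z$ translates $R_1$ and $\mu$ by $-z$. Thus $\mathbb E\mu$ is translation invariant and nonzero, and it is locally finite by (15). Therefore
$$\mathbb E\mu=c_0\mathcal L^n,\qquad0<c_0<\infty. \tag{16}$$

**Proposition 8.** *There are $c,C>0$ with the following properties.*

*(i) For $0<\delta\le1$ and $\lambda\ge1$,*
$$\mathbb P(T_\delta)\le C\delta^\theta,\qquad\mathbb P(T_\delta,\ M_\delta>\lambda)\le Ce^{-c\lambda^2}\delta^\theta.$$

*(ii) For small $\delta$,*
$$\mathbb P\big(T_\delta,\ \mu(B(0,r))<c\varphi(r)\text{ for all }r\in[\delta,\delta^{1/3}]\big)\le\delta^\theta\big(\log(1/\delta)\big)^{-1/3}.$$

*Proof.* Fix $\beta$ with $\max\{1,2\alpha\}<\beta<s$, and put $\nu=s-\beta$. For $\delta,r>0$ define
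$$A_\delta=\{X:\ F(x)\ge-\delta^s-\delta^\nu|x|^\beta\ \ \forall x\},\qquad h_r(x)=r^\nu|x|^\beta\chi(x/r).$$
We use the following observation twice:
$$F(x)\ge\lambda r^\nu|x|^\beta\ \text{ for all }|x|\ge2r\quad\Longrightarrow\quad\mu(B(0,2r))\ge c(\lambda r^\alpha)^n. \tag{17}$$
Indeed, $F(0)=0$ and $F(x)\ge\lambda r^\alpha|x|$ for $|x|\ge2r$. So the minimizers for all slopes $|q|<\lambda r^\alpha$ lie in $B(0,2r)$.

*Step 1: norms of the shifts.* Put $e_r=r^s\psi_\beta(\cdot/r)$. For $r\le r'$, bounding $\hat\psi_\beta(r\xi)$ by its supremum gives
$$\int|\hat e_r||\hat e_{r'}||\xi|^{n+2s}d\xi\le C(r/r')^{n+s}.$$
By (9), it follows that $\|\sum_ka_ke_{2^k\delta}\|^2\le C\sum_ka_k^2$. By (10), $h_r=\sum_{k\ge0}2^{-k\nu}e_{2^kr}$. Young's inequality for sequences now gives
$$\|h_r\|\le C,\qquad\|h_{r_1}+\dots+h_{r_J}\|\le C\sqrt J \tag{18}$$
whenever $r_1,\dots,r_J$ are distinct elements of $\{2^k\delta:k\ge0\}$.

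*Step 2: for every $\delta>0$,*
$$\gamma(A_\delta)\le C\delta^\theta. \tag{19}$$
A path in $A_\delta+3h_\delta$ satisfies the hypothesis of (17) with $\lambda=1$ and $r=\delta$. By (16) and Markov's inequality, $\gamma(A_\delta+3h_\delta)\le C\delta^\theta$. Also $A_\delta-3h_\delta\subset A_{\Lambda\delta}$, where $\Lambda=4^{1/\nu}$. Hence (4) and (18) yield
$$\gamma(A_\delta)^2\le C\delta^\theta\gamma(A_{\Lambda\delta}).$$
The function $v(\delta)=\delta^{-\theta}\gamma(A_\delta)$ therefore satisfies $v(\delta)^2\le C_1v(\Lambda\delta)$. Since $v\le1$ on $[1,\infty)$, induction over the intervals $[\Lambda^{-k},\infty)$ gives $v\le\max\{1,C_1\}$.

*Step 3: for $0<\delta\le\delta'$ and $\lambda\ge1$,*
$$\mathbb P(X\in A_{\delta'},\ M_\delta>\lambda)\le Ce^{-c\lambda^2}(\delta')^\theta. \tag{20}$$
Let $0<d=|x-x'|\le2\delta$, and write
$$Y=\pm d^{-\alpha}\big(\partial_lX(x)-\partial_lX(x')\big)=I(k).$$
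Then $\|k\|\le C$. Using $|e^{iv}-1-iv|\le2|v|^\beta$, we obtain
$$|k(u)|=|\mathbb E[YX(u)]|\le Cd^{-\alpha}|u|^\beta\int\min\{1,d|\xi|\}\,|\xi|^{\beta+1-n-2s}d\xi=C'd^\nu|u|^\beta.$$
The integral converges because $2\alpha<\beta<1+2\alpha$. Thus $A_{\delta'}-\tau k\subset A_{(1+C\tau)^{1/\nu}\delta'}$ for $\tau>0$. By (2) and (19),
$$\mathbb E\big[1_{A_{\delta'}}(X)e^{\tau Y}\big]=e^{\tau^2\|k\|^2/2}\gamma(A_{\delta'}-\tau k)\le Ce^{C\tau^2}(\delta')^\theta.$$
Optimizing in $\tau$ gives $\mathbb P(X\in A_{\delta'},\,Y>\lambda)\le Ce^{-c\lambda^2}(\delta')^\theta$.

Every $x\in B(0,\delta)$ is the limit of points $x_j\in Z_{2^{-j}\delta}$ with $x_0=0$ and $|x_j-x|\le2^{-j}\delta$. There are at most $C2^{jn}$ possible pairs $(x_j,x_{j+1})$. If, for every $j$, all their normalized increments $Y$ are at most $(j+1)\lambda$, then $M_\delta\le C\lambda$. Moreover,
$$\sum_{j\ge0}2^{jn}e^{-c(j+1)^2\lambda^2}\le Ce^{-c\lambda^2}.$$
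A union bound proves (20) for large $\lambda$, and (19) covers the remaining values.

*Step 4: proof of (i).* Suppose that $x\in R_1\cap B(0,\delta)$ and $M_\delta\le\lambda$. Then $|\nabla F|\le2\lambda\delta^\alpha$ on $B(0,\delta)$. For every $u$,
$$F(u)\ge F(x)+\nabla F(x)\cdot(u-x)\ge-4\lambda\delta^s-2\lambda\delta^\alpha|u|\ge-6\lambda(\delta^s+\delta^\nu|u|^\beta).$$
Hence
$$T_\delta\cap\{M_\delta\le\lambda\}\subset\{X\in A_{(6\lambda)^{1/\nu}\delta}\}. \tag{21}$$
Split $\{M_\delta>\lambda\}$ into the events $\{\lambda+j<M_\delta\le\lambda+j+1\}$, $j\ge0$, and apply (21) and (20) to each. Summing proves the second estimate in (i). The first follows from the second, (21), and (19), with $\lambda=1$.

*Step 5: proof of (ii).* Put $L=\log(1/\delta)$ and $\lambda=\varepsilon\sqrt{\log L}$. The constant $\varepsilon>0$ is chosen below, and $\delta$ is small enough that $\lambda\ge1$. Let $\Theta$ be the least power of $2$ with $\Theta^\nu\ge\lambda+3$. Set
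$$J=\Big\lfloor\frac L{2\log\Theta}\Big\rfloor,\qquad r_j=\Theta^j\delta\le\sqrt\delta\quad(1\le j\le J).$$
Let $G_j$ be the set of paths with $F(x)\ge\lambda r_j^\nu|x|^\beta$ for all $|x|\ge2r_j$. By (17), on $G_j$ we have
$$\mu(B(0,2r_j))\ge c\varepsilon^n\varphi(2r_j). \tag{22}$$
We claim that $V_\delta=A_\delta\setminus\bigcup_jG_j$ satisfies
$$\gamma(V_\delta)\le\delta^\theta L^{-1/2}. \tag{23}$$

Put $k_j=(\lambda+1)h_{r_j}$. The sets $V_\delta+k_j$ lie in $A_\delta$, because $k_j\ge0$. They are also pairwise disjoint. To see this, suppose that $X-k_j\in V_\delta$ and $i<j$. For $|x|\ge2r_j$,
$$F(x)-k_i(x)\ge\big((\lambda+1)r_j^\nu-2\delta^\nu-(\lambda+1)r_i^\nu\big)|x|^\beta\ge\lambda r_j^\nu|x|^\beta.$$
So $X-k_i$ belongs to $G_j$, and not to $V_\delta$.

Suppose that (23) fails. Then $\log(1/\gamma(V_\delta))\le CL$. By (18), the $k_j$ have norms at most $C\lambda$, and their average has norm at most $C\lambda/\sqrt J$. Also $L/J\le C\log\Theta\le C\lambda^2$. Disjointness, (19), and (5) now give
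$$C\delta^\theta\ge\sum_j\gamma(V_\delta+k_j)\ge J\gamma(V_\delta)e^{-C_2\lambda^2},$$
where $C_2$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C_2\varepsilon^2=1/4$. Then $\gamma(V_\delta)\le C\delta^\theta L^{-3/4}\log\Theta$, a contradiction for small $\delta$. This proves (23).

Finally, put $\delta'=(6\log L)^{1/\nu}\delta$. For small $\delta$ we have $[\delta',2\sqrt{\delta'}]\subset[\delta,\delta^{1/3}]$. By (21) and (22), for a suitable $c$ the event in (ii) is contained in
$$\big(T_\delta\cap\{M_\delta>\log L\}\big)\cup\{X\in V_{\delta'}\}.$$
By (i) and (23), its probability is at most $C\delta^\theta(\log L)^{\theta/\nu}L^{-1/2}$. This proves (ii). $\square$

**Theorem 9.** *Let $n\ge1$ and $0<\alpha<1$, and let $X$ be the fractional potential of order $1+\alpha$. There are $c,C>0$, depending only on $n$ and $\alpha$, such that the following hold.*

*(i) For $0<\delta\le1$,*
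$$c\,\delta^{n(1-\alpha)}\le\mathbb P\big(R_1\cap B(0,\delta)\ne\emptyset\big)\le C\delta^{n(1-\alpha)}.$$

*(ii) For each $t>0$, almost surely,*
$$c\,\mu_t(E)\le\mathcal H^\varphi(E\cap R_t)\le C\mu_t(E)\qquad\text{for all Borel sets }E. \tag{24}$$
*In particular, $\dim_HR_t=\dim_PR_t=n\alpha$.*

*(iii) Almost surely, $\operatorname{dom}\partial_PX$ has positive and $\sigma$-finite $\mathcal H^\varphi$-measure in every nonempty open set.*

*Proof.* (i) The upper bound is in Proposition 8(i). That proposition and (15) also give
$$\mathbb E\big[\mu(B(0,\delta))1_{\{M_\delta>\lambda\}}\big]\le Ce^{-c\lambda^2}\delta^n. \tag{25}$$
For a large constant $\lambda$, (15), (16), and (25) imply
$$c\delta^n\le\mathbb E\big[\mu(B(0,\delta))1_{\{M_\delta\le\lambda\}}\big]\le C\delta^{n\alpha}\mathbb P(T_\delta).$$
This is the lower bound.

(ii) Replacing $X$ by $a^{-s}X(a\,\cdot)$, where $a^{2-s}=t$, turns $R_t$ into $a^{-1}R_t$ at time $1$. It multiplies both measures in (24) by $a^{-n\alpha}$. So we may take $t=1$.

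For the lower bound, let $\delta_j=2^{-j}$ and $\lambda_j=C_3\sqrt{\log j}$. Call a ball $B(z,2\delta_j)$, $z\in Z_{\delta_j}$, *heavy* if $M_{2\delta_j}$, computed for $X^z$, exceeds $\lambda_j$. Choose $C_3$ large. By (25), for each $N$ the expected total $\mu$-mass of the heavy balls of generation $j$ centered in $B(0,N)$ is $O(j^{-2})$. Almost surely, therefore, $\mu$-almost every $x$ lies in only finitely many heavy balls. Each $B(x,\delta_j)$ is contained in some $B(z,2\delta_j)$, so (15) gives
$$\limsup_{r\downarrow0}\frac{\mu(B(x,r))}{\varphi(r)}\le C\qquad\text{for $\mu$-almost every }x.$$
The mass distribution principle [16] yields $\mu(E)\le C\mathcal H^\varphi(E\cap R_1)$.

For the upper bound we cover by good and bad balls, as in Talagrand [17]. Consider $z\in Z_\delta$ such that $B(z,\delta)$ meets $R_1$. Call $z$ *good* if $\mu(B(z,r_z))\ge c\varphi(r_z)$ for some $r_z\in[\delta,\delta^{1/3}]$, and *bad* otherwise. Let $b_{\delta,N}$ be the number of bad points in $B(0,N)$. With $L=\log(1/\delta)$, Proposition 8(ii) gives
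$$\mathbb E\big[b_{\delta,N}\,\varphi(2\delta)\big]\le C_NL^{-1/3}(\log L)^{n/2}.$$
Along $\delta=\exp(-2^j)$ these bounds are summable. Hence, almost surely, $b_{\delta,N}\varphi(2\delta)\to0$ along this sequence for every $N$.

Fix such a path and a compact set $E$. Consider the good points $z$ for which $B(z,\delta)$ meets $E\cap R_1$. By Vitali's lemma, some of their balls $B(z,r_z)$ are disjoint and have triples covering all of them. The selected balls satisfy
$$\sum\varphi(6r_z)\le C\sum\mu(B(z,r_z))\le C\mu\big(E+B(0,2\delta^{1/3})\big).$$
Their triples and the bad balls $B(z,\delta)$ that meet $E$ cover $E\cap R_1$. Letting $j\to\infty$ gives $\mathcal H^\varphi(E\cap R_1)\le C\mu(E)$. Both measures are thus locally finite, and the inequality extends to Borel sets by regularity.

Now (24) gives $\dim_HR_t=n\alpha$, and Theorem 5(ii) gives the packing dimension.

(iii) Apply (ii) with $t=1/k$, $k\in\mathbb N$. This proves $\sigma$-finiteness. Let $U$ be open and nonempty, and take a ball $B\subset U$. For large $k$ and every $z\in B$, all minimizers of $X+k|\cdot-z|^2/2$ lie in $U$. Hence $\mu_{1/k}(U)\ge k^n\mathcal L^n(B)>0$, and (24) proves positivity. $\square$

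*Remark 10.* (1) For $\Phi\in C^1$ and $K\ne\mathbb R^m$, the Fréchet conic subdifferential used in [3] is nonempty everywhere. For $0<\alpha<1$ and a prevalent $\Phi\in C^{1+\alpha}$, Corollary 6 shows that the criterion of [1] involves only a set of dimension $n\alpha$. The corollary measures where that criterion must be tested; it does not assert that the criterion is satisfied.

(2) Take $m=1$ and $K=\pm\mathbb R_+$. Then both $\operatorname{dom}\partial_Pf$ and $\operatorname{dom}\partial_P(-f)$ have measure zero for a prevalent $f\in C^s$, for every $s\in(0,2)$. So the phenomenon exhibited in [4] is typical. For $f\in C^{1,1}$, in contrast, both sets are the whole space.

(3) Theorem 9 concerns scalar fields. We do not know the exact gauge in the vector-valued case.

The last example shows that the results for arbitrary $g$ are specific to scalar functions.

*Example 11* (continuity of $g$ does not suffice in Theorem 5(i)). Let $0<a<\min\{s,1\}$. By Assouad's theorem [18], the metric space $(\mathbb R^n,|u-x|^{a/2})$ has a bi-Lipschitz embedding in some Euclidean space. Composing with inverse stereographic projection gives a continuous map $g$ into the unit sphere of some $\mathbb R^m$ such that, locally, $|g(u)-g(x)|^2\ge c|u-x|^a$. For any $x$, take $y=-g(x)$. Then, for $u$ near $x$,
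$$\langle y,g(u)-g(x)\rangle=\tfrac12|g(u)-g(x)|^2\ge\tfrac c2|u-x|^a.$$
If the components of $X$ have order $s$, then almost surely $|X(u)-X(x)|=o(|u-x|^a)$ at every $x$. So $x$ is a local minimizer of $\langle y,g+X\rangle$. With $K=\{0\}$, it follows that $\operatorname{dom}\partial_K^P(g+X)=\mathbb R^n$ almost surely.

## References

[1] J. Zhu, Q. He, and J. Lin, "Error bound for conic inequality in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2014, 2014.

[2] A. D. Ioffe, "Regular points of Lipschitz functions," *Transactions of the American Mathematical Society*, vol. 251, pp. 61–69, 1979.

[3] X. Y. Zheng and K. F. Ng, "Error bound for conic inequality," *Vietnam Journal of Mathematics*, vol. 42, 2014.

[4] F. H. Clarke, Yu. S. Ledyaev, and P. R. Wolenski, "Proximal analysis and minimization principles," *Journal of Mathematical Analysis and Applications*, vol. 196, pp. 722–735, 1995.

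[5] J. Benoist, "Intégration du sous-différentiel proximal: un contre exemple," *Canadian Journal of Mathematics*, vol. 50, pp. 242–265, 1998.

[6] Z.-S. She, E. Aurell, and U. Frisch, "The inviscid Burgers equation with initial data of Brownian type," *Communications in Mathematical Physics*, vol. 148, pp. 623–641, 1992.

[7] Ya. G. Sinai, "Statistics of shocks in solutions of inviscid Burgers equation," *Communications in Mathematical Physics*, vol. 148, pp. 601–621, 1992.

[8] K. Handa, "A remark on shocks in inviscid Burgers' turbulence," in *Nonlinear Waves and Weak Turbulence*, pp. 339–345, Birkhäuser, Boston, 1993.

[9] G. Molchan, "The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points," *Journal of Statistical Physics*, vol. 167, pp. 1546–1554, 2017.

[10] J. Bertoin, "The inviscid Burgers equation with Brownian initial velocity," *Communications in Mathematical Physics*, vol. 193, pp. 397–406, 1998.

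[11] M. Vergassola, B. Dubrulle, U. Frisch, and A. Noullez, "Burgers' equation, Devil's staircases and the mass distribution for large-scale structures," *Astronomy and Astrophysics*, vol. 289, pp. 325–356, 1994.

[12] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probability Theory and Related Fields*, vol. 81, pp. 79–109, 1989.

[13] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

[14] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[15] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bulletin of the American Mathematical Society*, vol. 27, pp. 217–238, 1992.

[16] C. A. Rogers and S. J. Taylor, "Functions continuous and singular with respect to a Hausdorff measure," *Mathematika*, vol. 8, pp. 1–31, 1961.

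[17] M. Talagrand, "Hausdorff measure of trajectories of multiparameter fractional Brownian motion," *Annals of Probability*, vol. 23, pp. 767–775, 1995.

[18] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, pp. 429–448, 1983.
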